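# A SHORT PROOF OF STRONG CONVERGENCE OF A COMPOSITE ALGORITHM FOR SPLIT VARIATIONAL INEQUALITIES AND INCLUSIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Guan's strong convergence theorem for a split variational inequality with inverse strongly monotone mappings and a split inclusion with maximal monotone operators. The two problems are posed in real Hilbert spaces and are assumed to have a common solution. The proof applies one norm identity twice and reads the resulting loss as a penalized squared distance from the anchor. It needs no preliminary bound on the iterates and no asymptotic regularity. The anchor and relaxation parameters $\gamma_n,\lambda_n\in(0,1)$ need only satisfy $\gamma_n/(1-\lambda_n)\to0$ and $\sum\lambda_n\gamma_n=\infty$, while the fixed step sizes keep their full original ranges.

**Keywords:** split variational inequality, split variational inclusion, Halpern iteration, Mann iteration, strong convergence

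**MSC2020:** 47H05, 47H09, 47J25, 65K15

## 1. Introduction

All spaces below are real Hilbert spaces. We write $\operatorname{Fix}(N)$ for the fixed point set of a mapping $N$, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $J_\mu^B=(I+\mu B)^{-1}$, $\mu>0$, for the resolvent of a maximal monotone operator $B$. A mapping $N$ is said to be

(a) *nonexpansive* if $\|Nx-Ny\|\le\|x-y\|$ on its domain;

(b) *$k$-inverse strongly monotone*, with $k>0$, if $\langle Nx-Ny,x-y\rangle\ge k\|Nx-Ny\|^2$ on its domain.

We also put $VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\text{ for all }y\in C\}$.

The following data are fixed for the whole paper:

- nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$;
- a bounded linear operator $A:H_1\to H_2$, with adjoint $A^*$;
- maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$;
- a $k$-inverse strongly monotone mapping $f$ in $H_1$ and an $l$-inverse strongly monotone mapping $g$ in $H_2$.

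So that the problems and the algorithm make sense, the domains of $f$ and $g$ contain $C\cup\operatorname{dom}B_1$ and $Q\cup\operatorname{dom}B_2$, respectively.

The split variational inequality problem of Censor, Gibali and Reich [1] asks for $x$ with

$$x\in VI(C,f),\qquad Ax\in VI(Q,g).\tag{1}$$

The split variational inclusion problem, studied by Moudafi [2] and by Byrne et al. [3], asks for $x$ with

$$0\in B_1x,\qquad 0\in B_2Ax.\tag{2}$$

Let $\Gamma$ be the set of common solutions of (1) and (2).

For the split feasibility problem $x\in C$, $Ax\in Q$, Dang and Gao [4] combined an anchor at the origin with a Mann step:

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nP_C\big[(1-\gamma_n)\big(x_n-\beta A^*(I-P_Q)Ax_n\big)\big].$$

Building on work of Zheng and Liou [5], Guan [6] proposed a scheme of this form for (1) and (2), with an arbitrary anchor $u$. It is Algorithm 1 below, and [6, Theorem 3.1] asserts that it converges strongly to $P_\Gamma u$ when $\Gamma\neq\emptyset$ and the parameters are suitably restricted. The argument there bounds the iterates, estimates $\|x_{n+1}-x_n\|$, treats a residual for each of the four constraints, and then estimates an inner product with $u-P_\Gamma u$.

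More economical methods for anchored iterations are known. Suzuki [7] and Chidume and Chidume [8] showed that averaging removes the need for conditions on the variation of the anchor parameters. Maingé [9] avoided estimating successive differences by selecting indices at which the error increases, and Saejung and Yotkaew [10] turned this into a lemma on real sequences; a recent lemma of a similar kind is [11, Lemma 3.1]. Aoyama [12] gave short proofs for related schemes by reducing them to general convergence theorems. The method closest to ours keeps the residuals, divided by the anchor parameter, inside the error term of the basic recursion; see, for example, Yao, Liou and Postolache [13].

We borrow that last device and simplify it in two ways. First, we treat the anchor step by an exact identity, in place of the customary inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. The error term is then a constant minus two squares, and these squares supply all the boundedness that is needed. Second, we encode the four constraints in one nonexpansive mapping, whose factors are ordered so that only the residual of the Mann step has to be followed.

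## 2. Preliminaries

We use weak sequential compactness of closed balls, weak lower semicontinuity of the norm, and the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{3}$$

We also use the following textbook facts [14]. Projections and resolvents are everywhere defined and nonexpansive. The fixed point set of a nonexpansive self-mapping of a Hilbert space is closed and convex. A point $q\in C$ equals $P_Cx$ exactly when $\langle x-q,y-q\rangle\le0$ for all $y\in C$.

The last fact gives $VI(C,f)=\operatorname{Fix}(P_C(I-\alpha f))$ for $\alpha>0$. For $J=J_\mu^B$, the definition gives $\operatorname{Fix}(J)=B^{-1}0$. If $0\in Bp$, monotonicity gives $\langle x-Jx,Jx-p\rangle\ge0$, that is,

$$\|Jx-p\|^2+\|x-Jx\|^2\le\|x-p\|^2.\tag{4}$$

The first lemma is a form of Browder's demiclosedness principle, with its standard proof.

**Lemma 2.1.** *Let $N:H\to H$ be nonexpansive, and let $\{v_n\}$ be bounded with $v_n-Nv_n\to0$. Then $\liminf_n\|u-v_n\|\ge\operatorname{dist}(u,\operatorname{Fix}(N))$ for every $u\in H$.*

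*Proof.* Pass to a subsequence that realizes the lower limit and converges weakly, say to $q$. Then

$$\begin{aligned}
\|q-Nq\|^2+2\langle v_n-q,q-Nq\rangle&=\|v_n-Nq\|^2-\|v_n-q\|^2\\
&\le\big(\|v_n-Nv_n\|+\|v_n-q\|\big)^2-\|v_n-q\|^2\to0.
\end{aligned}$$

Thus $Nq=q$, and $\|u-q\|\le\lim_n\|u-v_n\|$. ∎

For positive numbers $\alpha_1,\alpha_2,\mu_1,\mu_2,\beta$, put $J_i=J_{\mu_i}^{B_i}$ and

$$G_1=P_C(I-\alpha_1f),\qquad G_2=P_Q(I-\alpha_2g),$$

$$S=G_1J_1,\qquad T=G_2J_2,\qquad U=I-\beta A^*(I-T)A.$$

By the facts above,

$$x\in\Gamma\iff J_1x=G_1x=x\ \text{ and }\ J_2Ax=G_2Ax=Ax.\tag{5}$$

The second lemma combines the usual estimate for a Landweber operator (see [15]) with the usual argument for fixed points of a composition (see [16]).

**Lemma 2.2.** *Suppose that $\alpha_1\le2k$, $\alpha_2\le2l$, $\beta\|A\|^2<1$ and $\Gamma\ne\emptyset$. Then $S$ and $U$ are nonexpansive, both fix every point of $\Gamma$, and $\operatorname{Fix}(US)=\Gamma$.*

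*Proof.* Expanding the square gives

$$\|(I-\alpha_1f)x-(I-\alpha_1f)y\|^2\le\|x-y\|^2-\alpha_1(2k-\alpha_1)\|fx-fy\|^2.$$

So $G_1$ and $S$ are nonexpansive, and likewise $G_2$ and $T$. For $r=(I-T)Ax-(I-T)Ay$, nonexpansiveness of $T$ reads $\|A(x-y)-r\|\le\|A(x-y)\|$, or $2\langle x-y,A^*r\rangle\ge\|r\|^2$. Hence

$$\|Ux-Uy\|^2=\|x-y-\beta A^*r\|^2\le\|x-y\|^2-\beta(1-\beta\|A\|^2)\|r\|^2,\tag{6}$$

and $U$ is nonexpansive. By (5), $S$ and $U$ fix every point of $\Gamma$.

Conversely, let $USq=q$ and take $p\in\Gamma$. Equality must hold throughout the chain

$$\|q-p\|=\|USq-p\|\le\|Sq-p\|\le\|J_1q-p\|\le\|q-p\|.$$

Thus (4) gives $J_1q=q$, and (6) with $x=Sq$, $y=p$ gives $(I-T)ASq=0$. Consequently $q=USq=Sq=G_1q$ and $TAq=Aq$. Now $\|Aq-Ap\|=\|TAq-Ap\|\le\|J_2Aq-Ap\|$, so (4) gives $J_2Aq=Aq$, and then $G_2Aq=TAq=Aq$. By (5), $q\in\Gamma$. ∎

## 3. Main results

**Algorithm 1** ([6]). Given $u,x_0\in H_1$, compute

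$$\begin{cases}
z_n=x_n-\beta A^*\big[Ax_n-P_Q(I-\alpha_2g)J_{\mu_2}^{B_2}Ax_n\big],\\
y_n=P_C(I-\alpha_1f)J_{\mu_1}^{B_1}\big[\gamma_nu+(1-\gamma_n)z_n\big],\\
x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n.
\end{cases}$$

The parameters are subject to these conditions:

(i) $0<\alpha_1\le2k$ and $0<\alpha_2\le2l$;

(ii) $\mu_1,\mu_2>0$;

(iii) $\beta>0$ and $\beta\|A\|^2<1$;

(iv) $\gamma_n,\lambda_n\in(0,1)$ for all large $n$, and $\gamma_n/(1-\lambda_n)\to0$;

(v) $\sum_n\lambda_n\gamma_n=\infty$.

**Theorem 3.1.** *Let the data be as in Section 1. If $\Gamma\ne\emptyset$ and (i)–(v) hold, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $P_\Gamma u$.*

*Proof.* Discarding finitely many indices, we may assume that all $\gamma_n,\lambda_n$ lie in $(0,1)$. Note that (iv) implies $\gamma_n\to0$. By Lemma 2.2, $\Gamma=\operatorname{Fix}(US)$ is closed and convex. Put

$$p=P_\Gamma u,\qquad d=\|u-p\|,\qquad a_n=\|x_n-p\|^2.$$

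We have $z_n=Ux_n$ and $y_n=S(\gamma_nu+(1-\gamma_n)z_n)$, where $S$ and $U$ are nonexpansive and fix $p$. Applying (3) to the two convex combinations in the algorithm gives

$$\begin{aligned}
\|y_n-p\|^2&\le\gamma_nd^2+(1-\gamma_n)a_n-\gamma_n(1-\gamma_n)\|u-z_n\|^2,\\
a_{n+1}&=(1-\lambda_n)a_n+\lambda_n\|y_n-p\|^2-\lambda_n(1-\lambda_n)\|x_n-y_n\|^2.
\end{aligned}$$

Therefore

$$a_{n+1}\le(1-\lambda_n\gamma_n)a_n+\lambda_n\gamma_n(d^2-E_n),\tag{7}$$

where

$$E_n=(1-\gamma_n)\|u-z_n\|^2+\frac{1-\lambda_n}{\gamma_n}\|x_n-y_n\|^2\ge0.$$

We claim that $L:=\liminf_nE_n\ge d^2$. We may suppose that $L<\infty$, and take a subsequence on which $E_n\to L$. On this subsequence, (iv) shows that $z_n$ is bounded and $x_n-y_n\to0$. Hence, on the same subsequence,

$$\|z_n-USz_n\|\le\|x_n-Sz_n\|\le\|x_n-y_n\|+\gamma_n\|u-z_n\|\to0.\tag{8}$$

Since $E_n\ge(1-\gamma_n)\|u-z_n\|^2$, Lemma 2.1 with $N=US$ gives $L\ge d^2$.

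Given $\varepsilon>0$, choose $m$ so that $d^2-E_n\le\varepsilon$ for all $n\ge m$. By (7), $a_{n+1}-\varepsilon\le(1-\lambda_n\gamma_n)(a_n-\varepsilon)$ for these $n$, and so

$$a_{n+1}-\varepsilon\le(a_m-\varepsilon)\prod_{j=m}^n(1-\lambda_j\gamma_j).$$

The product tends to $0$ by (v). Thus $\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. ∎

**Remark 3.1.** Theorem 3.1 contains [6, Theorem 3.1], including the endpoints $\alpha_1=2k$ and $\alpha_2=2l$. Conditions (i)–(iii) are the same there. The remaining hypotheses of [6] include

$$0<\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\liminf_n\lambda_n>0,\qquad\limsup_n\lambda_n<1,$$

and these imply (iv) and (v). The further hypothesis $(\gamma_n-\gamma_{n-1})/\gamma_n\to0$ is not needed.

We have corrected three evident misprints in that statement. The term $(1-\lambda_nx_n)$ is read as $(1-\lambda_n)x_n$, and $B_2$ acts on $H_2$. The condition $0<\gamma_n<\limsup\gamma_n<1$, which contradicts $\gamma_n\to0$, is read as $0<\gamma_n<1$.

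**Remark 3.2.** The quantity $E_n$ acts as a penalty function for minimizing $\|u-z\|^2$ over $\Gamma$, and (iv) says that the penalty weight tends to infinity. Compared with [6] and with the methods recalled in Section 1, the following steps disappear.

(a) There is no induction bounding the iterates, and no inner product with $u-p$ to estimate. Since $E_n\ge0$, its two terms are automatically bounded on the one subsequence that matters.

(b) There is no case distinction on the monotonicity of $\{a_n\}$, and no selection lemma as in [9, 10].

(c) There are no separate residual estimates or weak limit arguments for the four constraints. Line (8) replaces them. We use $US$, although the algorithm applies $U$ first, because $z_n=Ux_n$ is the point whose distance from $u$ occurs in $E_n$.

(d) There is no estimate of $\|x_{n+1}-x_n\|$. This also avoids a gap in [6]. Inequality (16) there contains a multiple of $|\lambda_n-\lambda_{n-1}|$, and the lemma applied to it requires this term to be summable or $o(\lambda_n\gamma_n)$. Neither holds for the admissible sequence alternating between $1/3$ and $2/3$.

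**Remark 3.3.** In (iv), it is not enough that $\gamma_n\to0$ with $\gamma_n/(1-\lambda_n)$ bounded. Take $H_1=H_2=C=Q=\mathbb R$, $A=f=I$, $g=B_1=B_2=0$, $k=1$, $\alpha_1=2$ and $u=1$. Then $\Gamma=\{0\}$, $U=I$ and $S=-I$. Let $\gamma_n=(n+2)^{-1}$ for even $n$, $\gamma_n=(n+2)^{-2}$ for odd $n$, and $\lambda_n=1-\gamma_n$. Condition (v) holds, and

$$x_n+x_{n+1}=-\gamma_n\big[1-\gamma_n-(3-\gamma_n)x_n\big].$$

If $x_n\to0$, the bracket tends to $1$, so $\sum_n(-1)^n(x_n+x_{n+1})$ diverges. But its partial sums are $x_0+(-1)^nx_{n+1}$, which then converge. Hence $x_n\not\to0$.

## 4. Application

As in [6, Section 4], the theorem applies to split convex minimization.

**Theorem 4.1.** *Let $\varphi:H_1\to\mathbb R$ and $\psi:H_2\to\mathbb R$ be convex and Fréchet differentiable, with gradients that are $k$- and $l$-inverse strongly monotone, respectively. Let $\Gamma'$ be the set of solutions $x$ of (2) such that $x$ minimizes $\varphi$ over $C$ and $Ax$ minimizes $\psi$ over $Q$. If $\Gamma'\ne\emptyset$ and (i)–(v) hold, then Algorithm 1 with $f=\nabla\varphi$ and $g=\nabla\psi$ converges strongly to $P_{\Gamma'}u$.*

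*Proof.* Differentiation along segments shows that every minimizer of $\varphi$ over $C$ lies in $VI(C,\nabla\varphi)$. The converse follows from $\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle$. The same holds for $\psi$ and $Q$. Hence $\Gamma'=\Gamma$, and Theorem 3.1 applies. ∎

## 5. Conclusions

Once the solution set is written as $\operatorname{Fix}(US)$, Guan's theorem follows from the recursion (7), the residual bound (8) and one weak compactness argument. The same proof covers all control sequences satisfying (iv) and (v), with no assumption on their successive differences.
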